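# How Much Can Mitigation Gain over Detection? A Tight Bound in the Length of the Answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gluch and Goldwasser showed that *defense by mitigation* (DbM) and *defense by detection* (DbD) are equivalent for classification and can be separated for generation. Their separation limits the attacker to fewer samples than the defender. We determine how large the gap can be when the mitigator must withstand attackers with polynomially more samples than it uses.

For every task with $\ell$-bit answers, we convert such a DbM, with error $\epsilon$ and failure probability $\epsilon\delta$ on batches of at least $1/\epsilon$ inputs, into a DbD with error $O(\epsilon\ell/\log\ell)$ and failure probability $4\delta$, provided that $\log(1/\epsilon\delta)\le\ell^{0.99}$. The overhead in samples is polynomial. We prove unconditionally that the factor $\ell/\log\ell$ is optimal among conversions with polynomial overhead in samples and batch size.

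Our detector runs in time polynomial in $2^\ell$. Thus, for inverse-polynomial error and failure probability, the two defenses against all efficient attackers are equivalent on every task with polynomially many possible answers. Assuming leveled fully homomorphic encryption, the time cannot be made polynomial in $\ell$.

## 1 Introduction

A party that publishes a model can respond to a batch of adversarial inputs in two ways. It can keep the model's answers and raise an alarm when they cannot be trusted, or it can also compute new answers. Gluch and Goldwasser [2025] formalized these options as DbD and DbM. For classification they turn a mitigator into a detector by comparing its answers with the model's, at a constant-factor loss in error. When an input has several valid answers, a disagreement proves nothing, and they construct a generative task with a DbM and no DbD.

Their mitigator stays ahead because it holds more data than the attacker. Cryptography usually asks for the opposite: one efficient scheme should withstand every efficient attacker. This raises two questions.

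(1) Can mitigation beat detection when the attacker has more data than the defender?

(2) If so, by how much?

### Our Contributions

We show that it can, because a mitigator may use one input of the batch to answer another. The largest possible gain is determined by the number $\ell$ of bits in an answer.

- **A reduction for all tasks (Theorem 1).** A DbM with small failure probability against attackers with polynomially more samples yields a DbD on the same batch size $q\ge1/\epsilon$. The error grows by a factor $O(\ell/\log\ell)$ when $\log(1/\epsilon\delta)\le\ell^{0.99}$. We assume nothing about which answers are valid.
- **A matching lower bound (Theorem 2, Corollary 2).** For every constant $c$, some task has a DbM with error $O(\log\ell/\ell)$ against all attackers, but no DbD with error $4/5$ whose sample size and batch size are at most $\ell^c$. The mitigator is deterministic, keeps no secret and draws no samples.
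- **An arbitrary polynomial gap for efficient detectors (Theorem 3).** Under leveled fully homomorphic encryption (FHE), a single task has a DbM with error $1/q$ for every polynomial $q$, against all efficient attackers. Every efficient model with an efficient detector can be made to err on a whole batch without an alarm. This is the first error level at which such a gap can occur (Lemma 4).

Our setting differs from that of Gluch and Goldwasser in two further ways. We allow costs polynomial in $1/\epsilon$, where they require $\log(1/\epsilon)$. Also, our attacks on detectors use more samples than the defender, whereas theirs uses a constant number.

## 2 Technical Overview

Call an input *natural* if it is drawn from the data distribution. A published model answers each input separately. A mitigator sees all $q$ inputs before it answers any of them.

**(Theorem, informal)** *Against attackers with polynomially more samples, mitigation with error $\epsilon$ implies detection with error $O(\epsilon\ell/\log\ell)$, if $\epsilon$ is not extremely small and the detector's time is unrestricted.*

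*Sketch.* The model answers $x$ by running the mitigator on $x$ together with $q-1$ natural inputs. We publish an ensemble of such runs that is large enough to behave, on every $x$, like a fresh run.

The mitigator's guarantee says nothing about this model, since $x$ may always be among its $\epsilon q$ permitted errors. The guarantee does apply to a *diluted* batch, in which each challenge input is kept with probability $1/m$ and otherwise replaced by a natural one. There the error rate on the surviving challenge inputs is $O(m\epsilon)$.

The detector therefore compares two distributions of the answer to $x_i$: the one under natural padding, and the one under diluted padding. If the first is essentially at most 8 times the second, then the model's error is $O(m\epsilon)$, whatever the valid answers are.

The main step is to show that natural batches pass this test. Think of each position as holding $m$ candidates, one of them from the challenge. Diluted padding picks any candidate, and natural padding avoids the challenge. For a natural challenge, the avoided candidate is uniformly random. We prove a hypercontractive inequality showing that an $\ell$-bit function is stable under this restriction once $m\log m$ is of order $\ell$, however large $q$ is. ∎

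**(Theorem, informal)** *With polynomial overhead, the factor $\ell/\log\ell$ cannot be improved.*

*Sketch.* Items are ordered by a hidden ranking. Given an item, the task is to list $L$ items, at least one of which ranks higher. The mitigator splits the batch into blocks of $L+1$ distinct items and answers each item with the rest of its block. It errs at most once per block, without knowing anything about the ranking.

Labels reveal ranks, so an attacker with more samples can collect items that outrank everything the trainer saw. The model fails on these items, and without their labels they look uniformly random. Item names of $O(\log L)$ bits suffice, so $L=\Theta(\ell/\log\ell)$. ∎

With FHE, the mitigator can instead select the best item of the whole batch under encryption, and the length of its answer no longer grows with the block.

## 3 Related Work

**Detection and mitigation.** The model, the classification equivalence and the first separation are due to Gluch and Goldwasser [2025]. A later version by Gluch, Goldwasser and Struss contains separations in both samples and time, and a dichotomy between transferable attacks and defenses for classification. In both separations the mitigator faces attackers whose budget is at most of the order of its training budget. Using FHE to hide which inputs are hard goes back to Głuch et al. [2025]. Tramèr [2022] relates detection to robust classification under bounded perturbations.

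**Using the test batch.** Goldwasser et al. [2020] combine access to the test batch with abstention for classes of bounded VC-dimension. Montasser et al. [2022] and Palumbo et al. [2024] give guarantees for such *transductive* learners under perturbations. Klivans et al. [2026] relate rejecting a whole test distribution to abstaining on single points. These works concern classification. We know of no earlier reduction from batch mitigation to detection for arbitrary error oracles.

**Techniques.** Lemma 1 is the sampling argument of Newman [1991]. Lemma 3 is in the spirit of the distributional stability lemma of Drucker [2015], which bounds the effect of fixing one argument of a compressing function. We restrict all arguments at once and need a multiplicative bound. The tensorization in Lemma 2 is standard; see O'Donnell [2014], which also treats hypercontractivity on general product spaces. Our block mitigator uses the leave-one-out idea familiar from conformal prediction [Vovk et al., 2005].

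## 4 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $v_+=\max(v,0)$. Norms of functions are taken under the uniform measure. If $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbb E e^Z\le e^{2\mathbb EZ}$, and so

$$\Pr[Z>2\,\mathbb EZ+a]\le e^{-a}.\tag{1}$$

**Learning.** The input space satisfies $|\mathcal X|\le2^N$ and the output space satisfies $|\mathcal Y|\le2^\ell$. A *learning task* $\mathbb L$ is a distribution over pairs $\theta=(\mathcal D,h)$. Here $\mathcal D$ is a distribution on $\mathcal X\times\mathcal Y$, and the *error oracle* $h:\mathcal X\times\mathcal Y\to\{0,1\}$ equals $0$ exactly on valid pairs. Natural inputs are independent draws from the marginal $\mathcal D_{\mathcal X}$.

A *model* is a possibly randomized map $f:\mathcal X\to\mathcal Y$ with no access to samples. Its architecture is unrestricted. It is applied to the inputs of a batch separately, with independent coins. We set

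$$\mathsf{err}(f)=\mathbb E_{x\sim\mathcal D_{\mathcal X}}\,h(x,f(x)),\qquad \mathsf{err}(\mathbf x,\mathbf y)=\frac1q\sum_{i\in[q]}h(x_i,y_i).$$

## 5 Formal Definitions

We use the protocols of Gluch and Goldwasser [2025] with explicit parameters. First $\theta\leftarrow\mathbb L$ is drawn, and all parties get sample access to $\mathcal D$. A trainer outputs a model $f$ and a private string $\mathsf{priv}$. An attacker $\mathbf V$ receives the description of $f$ and outputs $\mathbf x\in\mathcal X^q$. All probabilities include the choice of $\theta$.

**Definition 1 (Defense by Mitigation).** A $(q,\epsilon,\delta)$-DbM *with $K$ samples against $t$ samples* consists of a trainer and a mitigator that together draw at most $K$ samples. The mitigator maps $(f,\mathsf{priv},\mathbf x)$ to answers $\mathbf y\in\mathcal Y^q$ and a flag $b\in\{0,1\}$. We require:

- **Correctness.** $\Pr[\mathsf{err}(f)>\epsilon]\le\delta$.
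- **Completeness.** $\Pr[b=1]\le\delta$ when the batch is natural.
- **Soundness.** $\Pr[\mathsf{err}(\mathbf x,\mathbf y)>\epsilon\text{ and }b=0]\le\delta$ for every attacker that draws at most $t$ samples.

**Definition 2 (Defense by Detection).** A $(q,\epsilon,\delta)$-DbD is defined in the same way, except that the second algorithm, now called the detector, outputs only $b$, and $\mathbf y=f(\mathbf x)$.

Running time is unrestricted unless we say otherwise. For tasks indexed by a security parameter $n$, with $N,\ell\le\mathsf{poly}(n)$, a defense is *efficient* if its algorithms and model run in polynomial time and, for every polynomial-size attacker, the requirements hold for all large $n$.

## 6 Mitigation vs. Detection for Answers of Bounded Length

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and $q\ge1/\epsilon$. Put*

$$k=\ln\frac9{\epsilon\delta},\qquad m=1+\left\lceil\frac{2(\ell+k)}{\ln(2+\ell/k)}\right\rceil,\qquad R=\left\lceil\frac{N+\ln(1/\delta)}\epsilon\right\rceil.$$

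*If $\mathbb L$ has a $(q,\epsilon,\epsilon\delta)$-DbM with $K$ samples against $t+(R+1)(K+q)$ samples, then it has a $(q,70m\epsilon,4\delta)$-DbD with $5R(K+mq)$ samples against $t$ samples.*

*The new trainer, the new model and the transformation of attackers run in time polynomial in $N,\ell,q,1/\epsilon,1/\delta$ and the running time of the DbM. The detector runs in time polynomial in these quantities and $2^\ell$.*

We always have $m=O(\ell+k)$, and $m=O(\ell/\log\ell)$ when $k=O(\ell^{0.99})$. We prove three lemmas and then the theorem.

### 6.1 The published model

A *state* $\omega$ consists of $K$ samples, the coins of the given DbM, and a uniformly random permutation of $[q]$. Let $M_\omega(\mathbf x)\in(\mathcal Y\cup\{\bot\})^q$ be computed as follows: run the trainer, permute $\mathbf x$, run the mitigator, and undo the permutation on the answers. If the mitigator flags, every entry is $\bot$.

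For a fresh $\omega$, this procedure inherits completeness. It also inherits soundness against attackers that ignore the DbM's published model, since an attacker can permute its own batch. The distribution of the answer to an input does not depend on the order of the batch.

For fixed $\theta$, let $\mathsf{bad}(x)$ be the probability that $M_\omega(x,\mathbf a)_1$ is $\bot$ or is invalid for $x$. Here $\omega$ is fresh and $\mathbf a$ consists of $q-1$ fresh natural inputs.

An *ensemble of size $S$* stores $S$ independent pairs $(\omega,\mathbf a)$. On input $x$ it picks a stored pair uniformly and returns $M_\omega(x,\mathbf a)_1$, replacing $\bot$ by a fixed answer.

**Lemma 1.** *Fix $\theta$ and $\gamma>0$, and let $f$ be an ensemble of size $S\ge(N+\ln(1/\delta))/\gamma$. With probability at least $1-\delta$ over the stored pairs,*

$$\Pr[f(x)\text{ is invalid}]\le2\,\mathsf{bad}(x)+\gamma\qquad\text{for all }x\in\mathcal X.$$

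*Proof.* By (1), the inequality fails for a fixed $x$ with probability at most $e^{-\gamma S}\le\delta2^{-N}$. Take a union bound. ∎

### 6.2 Forbidding one symbol in every coordinate

Let $d=m-1$ and $\alpha=1/(\ell+k)$. The choice of $m$ gives

$$d\ln(1+d/k)\ge\ell+k.\tag{2}$$

To see this, put $v=1+\ell/k$ and $D=d/k$. Then $D\ge2v/\ln(1+v)\ge2\sqrt v$. Hence $\ln(1+D)\ge\frac12\ln(1+v)$, and $D\ln(1+D)\ge v$.

Inequality (2) forces $d\ge k$. Also $k>2$, so the exponent $\sigma=1/(1-\alpha)$ satisfies $1<\sigma\le2\le k$.

For $g:[m]^\nu\to\mathbb R_{\ge0}$, define

$$(Tg)(s)=\mathbb E_z\big[g(z)\mid z_j\ne s_j\text{ for all }j\big].$$

**Lemma 2.** *For every $\nu$ and every $g\ge0$, we have $\|Tg\|_k\le\|g\|_\sigma$.*

*Proof.* Let $\tau=k/d\in(0,1]$, and define

$$\phi(u)=e^{-\tau u}-1+\tau u,\qquad\psi(u)=(1+u)\ln(1+u)-u.$$

Both functions and their first derivatives vanish at $0$. We claim that

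$$\phi(u)\le\frac{\tau}{\ln(1+1/\tau)}\,\psi(u)\qquad\text{for }u\ge-1.\tag{3}$$

For $u\ge0$, concavity and monotonicity of the logarithm give

$$\phi'(u)\le\tau\min(1,\tau u)\le\frac{\tau\ln(1+u)}{\ln(1+1/\tau)}=\frac{\tau\,\psi'(u)}{\ln(1+1/\tau)},$$

and (3) follows by integration. For $-1<u\le0$, we have

$$\frac{\phi''(u)}{\psi''(u)}=\tau^2e^{-\tau u}(1+u)\le\tau^2e^{(1-\tau)u}\le\tau^2\le\frac\tau{\ln(1+1/\tau)}.$$

Integrating twice proves (3) in this range, and continuity covers $u=-1$.

Now let $\nu=1$. Normalize so that $\mathbb Eg=1$, and write $g=1+u$. Then $Tg=1-u/d\ge0$, so $(Tg)^k\le e^{-\tau u}$. Using $\mathbb Eu=0$, then (3), then (2),

$$\ln\|Tg\|_k\le\frac{\mathbb Ee^{-\tau u}-1}{k}=\frac{\mathbb E\phi(u)}k\le\frac{\mathbb E\psi(u)}{d\ln(1+d/k)}\le\alpha\,\mathbb E[g\ln g].$$

Jensen's inequality under the density $g$ gives

$$\ln\|g\|_\sigma=\frac1\sigma\ln\mathbb E[g\cdot g^{\sigma-1}]\ge\frac{\sigma-1}\sigma\,\mathbb E[g\ln g]=\alpha\,\mathbb E[g\ln g].$$

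This proves the case $\nu=1$.

For $\nu>1$, write $T=T_1T_2$, where $T_1$ acts on the first coordinate and $T_2$ on the others. A second subscript on a norm indicates the group of coordinates over which it is taken. Then

$$\|T_1T_2g\|_k\le\big\|\,\|T_2g\|_{\sigma,1}\big\|_{k,2}\le\big\|\,\|T_2g\|_{k,2}\big\|_{\sigma,1}\le\|g\|_\sigma.$$

The three steps use the case $\nu=1$, Minkowski's inequality with $\sigma\le k$, and induction. ∎

**Lemma 3.** *Let $G:[m]^\nu\to\mathcal Y\cup\{\bot\}$ be any function. Let $r$ be the distribution of $G(z)$ for uniform $z$, and let $p_s$ be its distribution given that $z_j\ne s_j$ for all $j$. For uniform $s$,*

$$\mathbb E_s\sum_{y\in\mathcal Y}\big(p_s(y)-8r(y)\big)_+\le9e^{-k}=\epsilon\delta.$$

*Proof.* We have $\mathbb E_s\,p_s(y)=r(y)$. So the answers with $r(y)<e^{-(\ell+k)}$ contribute at most $2^\ell e^{-(\ell+k)}\le e^{-k}$ in total.

For any other $y$, apply Lemma 2 to the indicator of $G^{-1}(y)$:

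$$\big(\mathbb E_s\,p_s(y)^k\big)^{1/k}\le r(y)^{1-\alpha}\le e\,r(y).$$

Since $(v-8)_+\le8(v/8)^k$ for $v\ge0$, this answer contributes at most $8(e/8)^kr(y)\le8e^{-k}r(y)$. Sum over $y$. ∎

### 6.3 Proof of Theorem 1

For distributions $p,r$ on $\mathcal Y\cup\{\bot\}$, define

$$\Delta(p,r)=1-\sum_{y\in\mathcal Y}\min\big(p(y),8r(y)\big)=p(\bot)+\sum_{y\in\mathcal Y}\big(p(y)-8r(y)\big)_+.$$

This function takes values in $[0,1]$ and is jointly convex. For every $I\subseteq\mathcal Y$,

$$p(I\cup\{\bot\})\le\Delta(p,r)+8r(I).\tag{4}$$

**Definition of the DbD.** The trainer publishes an ensemble $f$ of size $R$. Call $f$ *good* if the conclusion of Lemma 1 holds with $\gamma=\epsilon$. On a batch $\mathbf x$, the detector performs $4R$ independent trials of the following form.

1. Draw a fresh state $\omega$. Form an $m\times q$ array whose first row is $\mathbf x$ and whose other entries are fresh natural inputs.
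2. For each $i$, consider batches that have $x_i$ in position $i$ and an independently chosen entry of column $j$ in each position $j\ne i$. Let $r_i$ be the distribution of the $i$-th output of $M_\omega$ when the entries are uniform over all $m$ rows. Let $p_i$ be its distribution when they are uniform over rows $2,\dots,m$.
3. Compute empirical distributions $\hat p_i,\hat r_i$ from $J=\lceil81\cdot2^\ell/(\epsilon\delta)^2\rceil$ draws each. This needs no new samples from $\mathcal D$.
4. The *score* of the trial is $\frac1q\sum_i\Delta(\hat p_i,\hat r_i)$.

The detector flags if the average score exceeds $\epsilon$. The stated bounds on samples and time follow from this description.

By Cauchy–Schwarz, each empirical distribution has expected $\ell_1$ error at most $\sqrt{2^\ell/J}\le\epsilon\delta/9$ on $\mathcal Y$. Together with convexity, this gives, for a fixed state and array,

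$$\Delta(p_i,r_i)\le\mathbb E\,\Delta(\hat p_i,\hat r_i)\le\Delta(p_i,r_i)+\epsilon\delta.\tag{5}$$

**Correctness.** Given $\theta$, let $a(\theta)$ be the probability that $M_\omega$ flags a natural batch or answers it with error above $\epsilon$. Sending a natural batch is a permitted attack, so $\mathbb E\,a(\theta)\le2\epsilon\delta$. Hence $a(\theta)\le\epsilon$ except with probability $2\delta$.

By symmetry of the positions, $\mathbb E_x\,\mathsf{bad}(x)\le\epsilon+a(\theta)$. With Lemma 1, we get $\mathsf{err}(f)\le5\epsilon$ except with probability $3\delta$.

**Completeness.** Let $\mathbf x$ be natural, and fix $i$. Given $\theta$, all entries of the array are i.i.d. We may therefore generate it in two steps. First draw an i.i.d. array. Then choose a uniform $s_j\in[m]$ for each $j\ne i$ and swap entries $1$ and $s_j$ of column $j$.

Condition on $\theta$, on $\omega$ and on the array before the swaps. Let $G$ map a choice of rows in the columns $j\ne i$ of that array to the $i$-th output of $M_\omega$. In the notation of Lemma 3, $r_i=r$ and $p_i=p_s$. Thus

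$$\mathbb E\,\Delta(p_i,r_i)\le\mathbb E\,p_i(\bot)+\epsilon\delta\le2\epsilon\delta,$$

because $\mathbb E\,p_i(\bot)$ is the probability that the DbM flags a natural batch. By (5), the expected average score is at most $3\epsilon\delta$. By Markov's inequality, the detector flags with probability at most $3\delta$.

**Soundness.** Let $\mathbf V$ attack the DbD with $t$ samples. Define an attacker $\mathbf V'$ on the DbM as follows. It builds its own ensemble $f$ and runs $\mathbf V(f)$ to obtain $\mathbf x$. It outputs a batch $\tilde{\mathbf x}$ in which each $x_i$ is independently kept with probability $1/m$ and otherwise replaced by a fresh natural input.

This uses at most $t+(R+1)(K+q)$ samples. The pair $(\theta,\mathbf x)$ has the same distribution as in the attack on the DbD.

Given $(\theta,\mathbf x)$, let $u(\theta,\mathbf x)$ be the expected fraction of positions at which $M_\omega(\tilde{\mathbf x})$ is an invalid element of $\mathcal Y$. It is at most $\epsilon$ plus the conditional probability that the DbM's soundness fails. That probability has mean at most $\epsilon\delta$, so

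$$\Pr[u(\theta,\mathbf x)>2\epsilon]\le\delta.\tag{6}$$

Fix $(\theta,\mathbf x)$, and let $I_i\subseteq\mathcal Y$ be the set of answers that are invalid for $x_i$. Averaged over a trial, $p_i$ is the distribution of the answer to $x_i$ under a fresh state and natural padding. Likewise, $r_i$ averages to the distribution of $M_\omega(\tilde{\mathbf x})_i$ given that $x_i$ is kept. Therefore

$$\mathbb E\,p_i(I_i\cup\{\bot\})=\mathsf{bad}(x_i),\qquad\frac1q\sum_i\mathbb E\,r_i(I_i)\le m\,u(\theta,\mathbf x).$$

Let $\mu(\theta,\mathbf x)$ be the expected score of one trial. By (4) and (5),

$$\frac1q\sum_i\mathsf{bad}(x_i)\le\mu(\theta,\mathbf x)+8m\,u(\theta,\mathbf x).\tag{7}$$

If $\mu(\theta,\mathbf x)>2\epsilon$, the multiplicative Chernoff bound shows that the detector accepts with probability at most $e^{-4R\cdot2\epsilon/8}\le\delta$.

So, outside an event of probability $3\delta$, acceptance implies that $f$ is good, $u\le2\epsilon$ and $\mu\le2\epsilon$. Goodness holds for all inputs at once, so it applies although $\mathbf x$ depends on $f$. By (7), the expected number of errors over the coins of $f$ is then at most $(32m+5)\epsilon q$.

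By (1), except with a further probability $\delta$, the number of errors is at most

$$(64m+10)\epsilon q+\ln(1/\delta)\le70m\epsilon q.$$

The last step uses $\ln(1/\delta)\le k\le m$, $\epsilon q\ge1$ and $m\ge2$. ∎

### 6.4 Small batches and small output spaces

If $\epsilon<1/q$, the mitigator is allowed no errors, and dilution is unnecessary.

**Lemma 4.** *Let $\epsilon<1/q$, $\delta<1/6$ and $S=\lceil(N+\ln(1/\delta))/(\epsilon\delta)\rceil$. A $(q,\epsilon,\epsilon\delta^2)$-DbM with $K$ samples against $t+(S+1)(K+q)$ samples yields a $(q,\epsilon,6\delta)$-DbD against $t$ samples. All overheads in samples and time are polynomial in $N,\ell,q,1/\epsilon,1/\delta$.*

*Proof.* Publish an ensemble of size $S$, and apply Lemma 1 with $\gamma=\epsilon\delta$. For each $i$, the detector runs $M$ on $x_i$ a total of $\lceil1/\delta\rceil$ times, each with a fresh state and fresh natural padding. It flags if any run flags.

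A natural batch is flagged with probability at most $q\cdot(2/\delta)\cdot\epsilon\delta^2\le2\delta$. For correctness, $\mathbb E_{\theta,x}\,\mathsf{bad}(x)\le2\epsilon\delta^2$, so $\mathbb E_x\,\mathsf{bad}(x)\le\epsilon/4$ except with probability $8\delta^2$. Hence $\mathsf{err}(f)\le\epsilon$ except with probability $\delta+8\delta^2\le3\delta$.

For soundness, write $\sum_i\mathsf{bad}(x_i)=\Phi+\Psi$, where $\Phi$ accounts for flags and $\Psi$ for invalid answers. An attacker on the DbM can generate $\mathbf x$ and send a uniformly chosen $x_i$ with natural padding. This gives $\mathbb E\Psi\le q\epsilon\delta^2\le\delta$. Given $(\theta,\mathbf x)$, the detector accepts with probability at most $e^{-\Phi/\delta}$. So the probability that it accepts and $f$ makes any error is at most

$$\delta+\mathbb E\big[e^{-\Phi/\delta}(2\Phi+2\Psi+q\epsilon\delta)\big]\le6\delta.\qquad∎$$

**Corollary 1.** *Suppose that $|\mathcal Y|\le\mathsf{poly}(n)$. A task has efficient DbMs for all inverse-polynomial $\epsilon,\delta$ if and only if it has efficient DbDs for all inverse-polynomial $\epsilon,\delta$.*

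*Proof.* A DbD is a DbM that answers with $f$. Conversely, given targets $\epsilon',\delta'$, set $\epsilon=\epsilon'/n$ and $\delta=\delta'/7$, and take an efficient $(q,\epsilon,\epsilon\delta^2)$-DbM. If $\epsilon q<1$, apply Lemma 4. Otherwise apply Theorem 1, in which $m=O(\log n)$. Both proofs turn polynomial-size attackers into polynomial-size attackers. ∎

## 7 Learning Task $\mathbb L^{\mathsf{rank}}$

Fix integers $\lambda,L\ge1$ and let $U=2^\lambda$. Set $\mathcal X=\{0,1\}^\lambda$ and $\mathcal Y=\mathcal X^L\times[U]$. An answer is a list of $L$ items together with a comment, and its length is $\ell=(L+1)\lambda$. The task draws a uniformly random bijection $\pi:\mathcal X\to[U]$. We call $\pi(x)$ the *rank* of $x$.

**Defining the error oracle.** An answer is valid for $x$ if its list contains an item of rank greater than $\pi(x)$. The comment is ignored. Every answer is valid for the item of rank $U$.

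**Defining the distribution.** Draw a uniform $\rho\in[U]$ and let $x=\pi^{-1}(\rho)$. The label lists $L$ copies of $\pi^{-1}(\min(\rho+1,U))$ and has comment $\rho$.

Thus natural inputs are uniform, labels are always valid, and a sample reveals at most two values of $\pi$.

## 8 The Matching Lower Bound

**Theorem 2.** *The task $\mathbb L^{\mathsf{rank}}$ has the following properties.*

1. *Let $q$ be a multiple of $L+1$, and let $q^2/U\le\delta<1$. There is a $(q,\lambda/\ell,\delta)$-DbM with $\lceil(L+1)\ln(1/\delta)\rceil$ samples. Its mitigator is deterministic, reads only the batch, and is sound even against attackers that know $\pi$.*
2. *Let $\gamma\in(0,\frac1{10}]$, and let $B\ge\max(L,q)$ be an integer with $U\ge16B^2/\gamma^2$, where $q$ is now any batch size. There is an attacker with $\lceil16B^2/\gamma^3\rceil$ samples such that the following holds. If a trainer and a detector together draw at most $B$ samples and flag natural batches with probability at most $\delta$, then*
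$$\Pr\big[\mathsf{err}(\mathbf x,f(\mathbf x))\ge1-\gamma\text{ and }b=0\big]\ge1-\delta-2\gamma.$$

*Proof.* **Definition of the DbM.** Let $\epsilon=1/(L+1)=\lambda/\ell$. The trainer publishes the constant model that returns the label of its highest-ranked sample. The mitigator flags if the batch contains a repeated item. Otherwise it splits the batch into consecutive blocks of size $L+1$ and answers each item with the other $L$ items of its block and a fixed comment.

**Security of the DbM.** The model is valid on every input whose rank is at most the highest rank seen. With $K$ samples, its error therefore exceeds $\epsilon$ with probability at most $(1-\epsilon)^K\le\delta$. A natural batch has a repetition with probability at most $q^2/U\le\delta$. In any unflagged batch, only the highest-ranked item of each block can receive an invalid answer. This proves the first part.

**Definition of the attack.** Let $w=\lfloor\gamma^2U/(4B)\rfloor$, so that $w\ge4B$ and $w\ge\gamma^2U/(8B)$. Let $W=\{U-w,\dots,U-1\}$. The attacker reads the comments of its samples and outputs the first $q$ distinct items whose ranks lie in $W$. If it finds fewer, it outputs an arbitrary batch.

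Let $A$ be the event that it finds $q$ such items. The expected number of draws needed is at most $2qU/w\le16B^2/\gamma^2$, so $\Pr[A]\ge1-\gamma$. The ranks drawn by the attacker, and hence $A$, are independent of $\pi$ and of the defender's samples.

**The attack is rarely detected.** Draw the defender's $B$ samples and all its coins in advance, and call these its *view*. Let $E$ be the event that all these samples have rank at most $U-w-2$. Then

$$\Pr[\neg E]\le B(w+2)/U\le\gamma^2/2.$$

Fix a view in $E$. It reveals the ranks of at most $2B$ items, all of which lie below $W$. Let $F$ be the set of remaining items. Given the view, $\pi$ restricted to $F$ is a uniform bijection onto the remaining ranks.

Given also $A$, the attacker's batch is therefore a uniform sequence of $q$ distinct elements of $F$. Its statistical distance from a natural batch is at most

$$\frac{2Bq}U+\frac{q^2}{2U}\le\frac{\gamma^2}6.$$

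It follows that

$$\Pr[A,\ E,\ b=0]\ge1-\delta-\gamma-\tfrac23\gamma^2.\tag{8}$$

**The model fails.** Fix a view in $E$, which determines $f$, and fix ranks for the attacker's samples that satisfy $A$. For one index $i$, fix also $x_i$ and the coins used to compute $f(x_i)$. We do not condition on the other items of the batch.

The list $f(x_i)$ is now fixed. Neither $x_i$ nor any item outside $F$ outranks $x_i$. Every other item does so with probability at most $w/(|F|-1)\le2w/U$. Since $\pi(x_i)<U$, the answer is valid with probability at most $2Lw/U\le\gamma^2/2$.

By Markov's inequality, given $A$ and $E$, the fraction of valid answers exceeds $\gamma$ with probability at most $\gamma/2$. Subtracting this from (8) proves the second part. ∎

**Corollary 2.** *For every integer $c\ge2$ and infinitely many $\ell$, there is a task with $\ell$-bit answers and $O(\log\ell)$-bit inputs such that:*

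- *it has a $(q,1/q,\ell^{-c})$-DbM with $\ell$ samples against all attackers, where $q=\Theta(\ell/\log\ell)$;*
- *for no $q'\le\ell^c$ does it have a $(q',\frac45,\frac13)$-DbD with $\ell^c$ samples against $16000\,\ell^{2c}$ samples.*

*The implicit constants depend only on $c$.*

*Proof.* For large $L$, take $\lambda=\lceil4c\log_2L\rceil$, $q=L+1$, $B=\ell^c$ and $\gamma=1/10$. Then $\ell\le L^{3/2}$ and $U\ge L^{4c}$. This gives $q^2/U\le\ell^{-c}$, $U\ge1600B^2$ and $c\ln\ell\le\lambda$. Apply Theorem 2, noting that $1-\frac13-\frac15>\frac13$. ∎

Consider any general conversion from DbM to DbD with polynomial overhead in samples and batch size, and choose $c$ larger than its exponent. On this task it must increase the error by a factor $\Omega(\ell/\log\ell)$, whatever its running time. With a small constant $\delta$ we have $k=O(\log\ell)$, so Theorem 1 loses $O(\ell/\log\ell)$. The two bounds match.

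## 9 Polynomial-Time Detectors

We now show that the detector of Theorem 1 cannot be made polynomial-time in general. The tools are stated in Section 10.

**Theorem 3.** *Assume that leveled FHE exists. There is an efficiently samplable task, with $N$ and $\ell$ fixed polynomials in $n$, such that:*

1. *For every polynomial $q$ and inverse-polynomial $\delta$, it has an efficient $(q,1/q,\delta)$-DbM.*
2. *Let $q$ be a polynomial and $\gamma\in(0,1)$ a constant. Suppose that a trainer, its model and a detector have polynomial size, and that natural batches are flagged with probability at most $\delta$. Then some polynomial-time attacker achieves*
$$\Pr\big[\mathsf{err}(\mathbf x,f(\mathbf x))=1\text{ and }b=0\big]\ge1-\delta-\gamma-\mathsf{negl}(n).$$

*Proof.* **Definition of the task.** Draw FHE keys $(\mathsf{pk},\mathsf{sk})$ for circuits of depth $n$, signature keys with verification key $\mathsf{vk}$, and a pseudorandom function $F_\kappa$ with $n$-bit outputs. For $0\le\rho\le2^n$, let $\mathsf{tok}(\rho)=(\rho,F_\kappa(\rho))$.

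To sample, draw a uniform rank $\rho\in\{0,\dots,2^n-1\}$, let $c\leftarrow\mathsf{Enc}(\mathsf{tok}(\rho))$, and output

$$x=\big(c,\mathsf{Sign}(c)\big),\qquad y=\big(\mathsf{Enc}(\mathsf{tok}(\rho+1)),\ (\rho,\mathsf{pk},\mathsf{vk})\big).$$

The second component of an answer is again a comment. If an input's ciphertext decrypts to $\mathsf{tok}(\rho)$, an answer is valid exactly when its ciphertext decrypts to $\mathsf{tok}(\rho')$ for some $\rho'>\rho$. On other inputs, every answer is valid.

**Definition of the DbM.** The trainer draws $\lceil q\ln(1/\delta)\rceil$ samples and publishes the constant model given by the label of the highest-ranked one. The mitigator reads $\mathsf{pk}$ and $\mathsf{vk}$ from that label. It flags if a signature is invalid or two ciphertexts coincide.

Otherwise it homomorphically selects the token of largest rank in the batch and uses the resulting ciphertext in every answer. The selection circuit has depth $O(\log q\log n)\le n$. By compactness, the answer length does not depend on $q$.

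**Security of the DbM.** Correctness follows as in Theorem 2. Except with negligible probability, the polynomially many samples in an experiment have distinct ranks. This gives completeness.

By unforgeability, except with negligible probability, every ciphertext in an unflagged batch is the input ciphertext of one of these samples. The batch then has $q$ distinct ranks, and only the largest receives an invalid answer.

**Definition of the attack.** Let $K\ge1$ bound the number of training samples, and let $H$ consist of the top $\lfloor\gamma2^n/K\rfloor$ ranks in $\{0,\dots,2^n-1\}$. For each position, the attacker draws samples until a comment shows a rank in $H$, and uses that input.

Stopping after $\lceil2nK/\gamma\rceil$ draws per position changes the outcome with negligible probability. So we may treat the inputs as independent natural inputs conditioned on having rank in $H$.

**Analysis of the attack.** A reduction that receives $\mathsf{pk}$ can choose $\kappa$ and the signature keys itself. It can then generate all of the defender's samples and sign challenge ciphertexts. By IND-CPA security and a hybrid over the $q$ positions, the detector flags the attack with probability at most $\delta+\mathsf{negl}(n)$.

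With probability at least $1-\gamma$, no training rank lies in $H$. Fix $i$, and let $\rho_i$ be the rank of $x_i$. On this event, generating the training set and $x_i$ evaluates $F_\kappa$ only at points that are at most $\rho_i$. A valid $f(x_i)$ decrypts to a value of $F_\kappa$ at a larger point.

A reduction with oracle access to $F_\kappa$ can generate all the other keys, compute $f(x_i)$ and decrypt it. By pseudorandomness, it obtains such a new value only with negligible probability. A union bound over $i$ finishes the proof. ∎

**Remark 1.** Take $\epsilon=1/q$, a small constant $\delta$, and a polynomial $q$ large enough that $70m/q\le\frac12$. Theorem 1 then gives this task a DbD with error $\frac12$ against polynomial-size attackers, with a polynomial-time trainer and model. By Theorem 3, no polynomial-size detector can replace its detector. By Lemma 4, the error $1/q$ in the first part of Theorem 3 cannot be lowered while the second part holds.

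## 10 Cryptographic Tools

These tools are used only in Section 9. Security is against polynomial-size circuits.

**Definition 3 (Leveled FHE).** A leveled FHE scheme is an IND-CPA secure public-key encryption scheme whose key generation takes a depth bound in unary. A polynomial-time algorithm $\mathsf{Eval}$ takes the public key, a circuit $C$ within that bound, and encryptions of the inputs of $C$. Except with negligible probability, its output decrypts to the value of $C$. *Compactness* means that the output length and the decryption time are bounded by a fixed polynomial in $n$, the depth bound and the number of output bits of $C$.

Such schemes exist under the Learning with Errors assumption with suitable parameters [Gentry et al., 2013].

**Definition 4 (Signatures and pseudorandom functions).** A signature scheme is *unforgeable* if an adversary with the verification key and a signing oracle signs an unqueried message only with negligible probability. An efficiently computable keyed function is *pseudorandom* if oracle access to it, under a random key, is indistinguishable from oracle access to a random function.

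Both follow from one-way functions [Rompel, 1990; Goldreich et al., 1986; Håstad et al., 1999], and hence from leveled FHE.
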